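# The Iteration Complexity of Idealized INPO: Sharp Constants in Large, Weakly Regularized Preference Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Nash policy optimization (INPO) aligns a language model by mirror descent self-play in a KL-regularized preference game. Its guarantees are an $O(1/\sqrt T)$ duality gap and an $O(1/T)$ last-iterate divergence. We determine how far tuning can improve them. We study the exact population update with regularization $\tau\ge0$ and arbitrary positive step sizes of at most $1/\tau$. Let $e^{-D}$ be the smallest reference probability. As $\epsilon\to0$ with $\min\{D,\epsilon/\tau\}\gg\log(1/\epsilon)$, the worst-case number of iterations needed for duality gap $\epsilon$ is

$$(1+o(1))\,\frac{2D}{3\epsilon(\epsilon+2\tau D)}.$$

A fixed schedule attains this value. For the lower bound, one game defeats every such schedule and every mixture of the iterates, even when both are chosen with full knowledge of the game. The game has a Condorcet winner, which self-play keeps at negligible probability. When $1/\tau\ll T\ll1/(\tau^2\log T)$, we also show that the optimal worst-case last-iterate divergence is $(1+o(1))/(6\tau^2T)$, and that INPO's original schedule attains it.

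## 1 Introduction

Preference learning for large language models often assumes that comparisons come from a scalar reward (Bradley and Terry, 1952). This excludes cyclic preferences. Munos et al. (2023) removed the assumption by treating alignment as a symmetric two-player game, with the Nash policy as the target.

Zhang et al. (2024) proposed INPO for learning this policy. At iteration $t$ it minimizes a squared loss on comparisons between two samples from the current policy. The population minimizer is one step of online mirror descent (OMD) with step size $1/\eta_t$. Under a bounded log density ratio assumption, they prove two guarantees. The uniform mixture of the iterates has duality gap $O(C\sqrt{D/T})$, where $C\ge1$ comes from the assumption. With $\eta_t=\tau(t+2)/2$, the last iterate is within KL divergence $32C^2/(\tau^2(T+1))$ of the Nash policy.

Both proofs use inequalities designed for adversarial losses. In self-play, however, every loss is generated by the same antisymmetric matrix. One might therefore hope to do much better with a different schedule, a line search, or a better way of combining checkpoints. Known lower bounds do not rule this out. The closest, due to Chen and Peng (2020), concerns the regret of unregularized Hedge with a constant step size, in a game chosen after that step size.

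**Contributions.** We prove upper and lower bounds that agree in the leading constant. All of them concern the exact update with $\eta_t>0$ and $\eta_t\ge\tau$. Write

$$T^\star(\epsilon,\tau,D)=\frac{2D}{3\epsilon(\epsilon+2\tau D)}.$$

- **Duality gap.** For $\tau\le1/42$ and $\epsilon\le1$, an explicit schedule reaches gap $\epsilon$ once $T\ge(1+60\tau)T^\star$ (Theorem 3). If $\epsilon\to0$ and $\min\{D,\epsilon/\tau\}\gg\log(1/\epsilon)$, there is one game in which every schedule and every mixture needs $(1-o(1))T^\star$ iterations (Theorem 8).
- **Last iterate.** For $1/\tau\ll T\ll1/(\tau^2\log T)$, the constant $32C^2$ can be replaced by $1/6+o(1)$, and no schedule achieves less (Theorems 4 and 9).
- **Each individual schedule.** For $\tau=0$, large $T$ and $D\gg\log T$, we find the worst-case gap of the best mixture under any given schedule, up to a factor $1+o(1)$ (Theorem 10).

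The case $\tau=0$ is Hedge playing against itself in a symmetric zero-sum game. With $N$ actions, uniform initialization and $\log T\ll\log N\ll T$, its optimal worst-case gap is $(1+o(1))\sqrt{2\log N/(3T)}$. Thus self-play saves a factor of three in iterations over the classical adversarial bound, and tuning saves nothing further.

## 2 Preliminaries

**Notations.** We fix one prompt and a finite response set $\mathcal Y$. A policy is a distribution on $\mathcal Y$. The reference policy $\rho$ has full support, and

$$D(\rho)=\max_\pi \mathrm{KL}(\pi\Vert\rho)=\log\frac1{\min_y\rho(y)}.$$

Logarithms are natural, $1/0=\infty$, and $x_+=\max\{x,0\}$. A *mixture* is any convex combination of policies.

**General Preferences.** The preference probabilities satisfy $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$. The matrix $U(y,y')=\mathbb P(y\succ y')-\frac12$ is therefore antisymmetric, with entries in $[-\frac12,\frac12]$. A *Condorcet winner with margin $m$* is a response $y^*$ with $U(y^*,y)=m>0$ for all $y\ne y^*$.

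### 2.1 Nash Policy and Duality Gap

For $\tau\ge0$, the game objective is

$$J(\nu,\pi)=\tfrac12+\nu^\top U\pi-\tau\mathrm{KL}(\nu\Vert\rho)+\tau\mathrm{KL}(\pi\Vert\rho).$$

A Nash policy $\pi^*$ satisfies $J(\pi^*,\pi)\ge\frac12$ for all $\pi$. For $\tau>0$ it is unique and satisfies $\pi^*\propto\rho\exp(U\pi^*/\tau)$. By symmetry,

$$\mathrm{DualGap}(\pi):=\max_\nu J(\nu,\pi)-\min_\nu J(\pi,\nu)=2\max_\nu\big(J(\nu,\pi)-\tfrac12\big).\tag{1}$$

### 2.2 The INPO Update

**Definition 1 (Admissible Schedule).** A schedule $(\eta_t)$ is admissible if $\eta_t>0$ and $\eta_t\ge\tau$ for all $t$. We write $b_t=1/\eta_t$ and $a_t=1-\tau b_t\in[0,1]$.

INPO starts from $\pi_1=\rho$. By Lemma 5 and Proposition 6 of Zhang et al. (2024), minimizing its population loss gives

$$\pi_{t+1}(y)=\pi_t(y)^{a_t}\rho(y)^{1-a_t}\exp\big(b_t(U\pi_t)(y)-c_t\big),\tag{2}$$

where $c_t$ normalizes. We study this update throughout. Admissibility says that the step size is positive and the exponent of $\pi_t$ is nonnegative.

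Define the *occupancy* by $\mu_1=0$ and $\mu_{t+1}=a_t\mu_t+b_t\pi_t$, and let $H_t$ be its total mass. By induction,

$$\pi_t=\rho\,\exp(U\mu_t-\Phi_t),\qquad \Phi_1=0,\qquad\Phi_{t+1}=a_t\Phi_t+c_t.\tag{3}$$

For $s\le t$ put $R_{s,t}=\prod_{r=s}^{t-1}a_r$. Telescoping gives

$$\mu_t-R_{s,t}\mu_s=\sum_{r=s}^{t-1}R_{r+1,t}b_r\pi_r,\qquad \tau(H_t-R_{s,t}H_s)=1-R_{s,t}.\tag{4}$$

Hence $\tau H_t\le1$, and $H_{t+1}-H_t=b_t(1-\tau H_t)\ge0$. Since $\Vert U\mu_t\Vert_\infty\le H_t/2$, we also have $|\log(\pi_t/\rho)|\le H_t$.

Finally, let

$$\psi(b)=\log\int_0^1e^{b(v-1/2)}\,dv=\log\frac{\sinh(b/2)}{b/2}\le\frac{b^2}{24},\qquad I_1=0,\quad I_{t+1}=a_tI_t+\psi(b_t).$$

The numbers $H_t$ and $I_t$ depend only on $\tau$ and the schedule.

## 3 Main Results

### 3.1 Upper Bounds for Online Mirror Descent

The win rates of a policy's own samples against that policy cannot be arbitrarily spread out. The extreme case is a strict ranking of a continuum of responses, where they are uniform on $[0,1]$. The next lemma is a form of this classical fact (Landau, 1953). Its proof is in Appendix A.1.

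**Lemma 2 (Win Rate versus KL Divergence).** For all policies $\nu,\pi$ with $\pi$ of full support, and all $b>0$,

$$b\,\nu^\top U\pi-\mathrm{KL}(\nu\Vert\pi)\le\psi(b).$$

This replaces the Hoeffding term $b^2/8$ in the OMD analysis by $b^2/24$. We apply it to the following schedules and mixtures, indexed by $\omega_0>0$:

$$\omega_t=\omega_0+\frac{\tau t}2,\qquad \eta_t=\omega_{t+1},\qquad \bar\pi_T=\frac{\sum_{t=1}^T\omega_t\pi_t}{\sum_{t=1}^T\omega_t}.\tag{5}$$

**Theorem 3 (Duality Gap Upper Bound).** Let $0<\epsilon\le1$, $0\le\tau\le1/42$ and $D(\rho)\le D$. Use (5) with $\omega_0=1/\big(6(\epsilon+2\min\{\tau D,1\})\big)$. Then $\mathrm{DualGap}(\bar\pi_T)\le\epsilon$ whenever $T\ge(1+60\tau)T^\star(\epsilon,\tau,D)$.

The choice $\omega_0=\tau/2$ gives the schedule of Zhang et al. (2024).

**Theorem 4 (Last-Iterate Upper Bound).** Let $\tau>0$ and $\eta_t=\tau(t+2)/2$. Put $\zeta=12\tau+\frac{\log T}{T+1}$. In every game,

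$$\mathrm{KL}(\pi^*\Vert\pi_{T+1})\le\frac{1+\zeta}{6\tau^2(T+2)},\qquad \mathrm{DualGap}(\bar\pi_T)\le\frac{1+\zeta}{3\tau T}.$$

Both theorems are proved in Appendix A.2. Neither needs an assumption on the density ratios of the iterates.

### 3.2 A Game That Hides a Condorcet Winner

Suppose $y^*$ is a Condorcet winner with margin $m$ and reference probability $e^{-D}$. By (3),

$$\log\pi_t(y^*)\le-D+mH_t-\Phi_t.\tag{6}$$

So $y^*$ stays unlikely if competition among the other responses makes $\Phi_t$ grow quickly. We will make $\Phi_t$ nearly as large as $I_t$ under every schedule. This requires Lemma 2 to be nearly tight along the whole trajectory. The next lemma gives a sufficient condition, for a policy on strictly ranked responses (proof in Appendix A.3).

**Lemma 5 (Near Equality on a Ranking).** Let $p$ be a positive distribution on $\{1,\dots,n\}$, and put $g(i)=\frac12\big(\sum_{j<i}p_j-\sum_{j>i}p_j\big)$. Suppose the set $S$ contains $n$, $\ell\ge0$, and $p_i\le e^{\ell}p_{i+1}$ for all $i\notin S$. Then for all $b>0$,

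$$\log\sum_ip_ie^{bg(i)}\ge\psi(b)-\ell-\frac b2\,p(S).$$

We also need to bound what a schedule can gain against the term $I_t$ (proof in Appendix A.4).

**Lemma 6 (Optimizing the Schedule).** For every $\sigma>6$ there is $x_0(\sigma)>0$ with the following property. For all $x\in(0,x_0(\sigma)]$, $\tau\in[0,1]$, admissible schedules and $t\le T+1$,

$$xH_t-I_t\le\frac{\sigma x^2T}{1+\sigma x\tau T}.$$

A single finite ranking is not enough, because the policy climbs to its top and stops. We use a sequence of blocks in which any two adjacent blocks are strictly ranked, while preferences between distant blocks are weak.

**Construction.** Given $T,\tau,D,m$, set

$$M=T^2,\qquad K=6\log T,\qquad L=512K,\qquad\beta=512\Big(\tau L+\frac1T\Big).$$

The responses are $y^*$ and the *sites* $0,1,\dots,(T+2)M-1$. Site $i$ lies in block $B_{k(i)}$, where $k(i)=\lfloor i/M\rfloor$. For sites $i>j$, define

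$$U(i,j)=\begin{cases}\frac12,&k(i)-k(j)\le1,\\[2pt] \beta+\big(\frac12-2\beta\big)\,2^{\,k(j)+2-i/M},&k(i)-k(j)\ge2.\end{cases}\tag{7}$$

Put $U(y^*,i)=m$ for every site, and extend $U$ by antisymmetry. The reference policy has $\rho(y^*)=e^{-D}$, and $\rho(i)\propto\exp(L2^{-i/M})$ on the sites.

Each feature of (7) has a purpose. The geometric decay makes sites far ahead unattractive, so the policy advances gradually. The floor $\beta$ keeps abandoned blocks from returning. The drop from $\frac12$ to $\frac12-\beta$ at block distance two keeps the policy on two adjacent blocks, even when a large step erases its history.

**Theorem 7 (One Game for All Schedules).** There are absolute constants $c_0,C_0,T_0>0$ such that the following holds. Let

$$T\ge T_0,\qquad\tau^2T\log T\le c_0,\qquad D\ge C_0\log T,\qquad 0<m\le\tfrac12,$$

and put $\xi=C_0(\tau\log T+1/T)$. The game above has $D(\rho)=D$. Consider any admissible schedule satisfying

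$$X_t:=(m+\xi)H_t-I_t\le D-7\log T\qquad\text{for all }t\le T+1.\tag{8}$$

Then $\log\pi_t(y^*)\le1+X_t-D\le-6\log T$ for all $t\le T+1$.

If $N=e^D$ is an integer, the same conclusion holds in a game with $N$ responses and a uniform reference policy.

The proof, in Appendix A.5, is the main technical part of the paper.

### 3.3 Matching Lower Bounds

Lemma 6 lets us verify (8) for all schedules at once. The next three theorems are proved in Appendix A.6.

**Theorem 8 (Duality Gap Lower Bound).** For every $\kappa\in(0,1)$ there is $C_\kappa$ such that the following holds. Suppose

$$0<\epsilon\le1/C_\kappa,\qquad\min\{D,\epsilon/\tau\}\ge C_\kappa\log(1/\epsilon),$$

and let $T=\lfloor(1-\kappa)T^\star(\epsilon,\tau,D)\rfloor$. There is a game with $D(\rho)\le D$ in which, for every admissible schedule, every mixture of $\pi_1,\dots,\pi_{T+1}$ has duality gap greater than $\epsilon$.

The game is fixed before the schedule. The theorem therefore covers adaptive step sizes, line search, early stopping and mixture weights chosen in hindsight.

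**Theorem 9 (Last-Iterate Lower Bound).** For every $\kappa\in(0,1)$ there is $C_\kappa$ such that the following holds. Suppose $0<\tau\le1$, $\tau T\ge C_\kappa$ and $\tau^2T\log T\le1/C_\kappa$. There is a game in which every admissible schedule satisfies

$$\min_{t\le T+1}\mathrm{KL}(\pi^*\Vert\pi_t)\ge\frac{1-\kappa}{6\tau^2T}.$$

Without regularization, the construction also evaluates schedules that are not optimal.

**Theorem 10 (Worst Case of a Given Schedule).** Let $\tau=0$, fix any positive $\eta_1,\dots,\eta_T$, and put

$$G=\min\left\{1,\ 2\min_{1\le t\le T}\frac{D+\sum_{s\le t}\psi(1/\eta_s)}{\sum_{s\le t}1/\eta_s}\right\}.$$

In every game with $D(\rho)\le D$, some mixture of $\pi_1,\dots,\pi_{T+1}$ has gap at most $G$.

Conversely, for every $\kappa\in(0,1)$ there is $C_\kappa$ such that, if $T\ge C_\kappa$ and $D\ge C_\kappa\log T$, then in some game with $D(\rho)=D$ every such mixture has gap at least $(1-\kappa)G$. If $e^D$ is an integer, $\rho$ can be taken uniform.

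### 3.4 Discussion

**Large steps can suppress a clear winner.** Take $\tau=0$ and a constant $\eta$, and fix $0<m<\eta\psi(1/\eta)$. For each sufficiently large $T$, Theorem 7 gives a game in which $\pi_t(y^*)\le\rho(y^*)e^{1-c(t-1)}$ for all $t\le T+1$. Here $c>0$ depends only on $m$ and $\eta$. For $\eta=0.005$, the value selected in the experiments of Zhang et al. (2024), we have $\eta\psi(1/\eta)\approx0.4735$. So the exact unregularized update can suppress, throughout the run, a response that beats every alternative 97% of the time.

**The range of the lower bounds.** Some upper restriction on $T$ in Theorem 9 is necessary. Update (2) is a reparametrization of magnetic mirror descent. With $\eta=\tau+1/(4\tau)$, the linear convergence theorem of Sokota et al. (2023) gives

$$\mathrm{KL}(\pi^*\Vert\pi_{T+1})\le(1+4\tau^2)^{-T}\,\mathrm{KL}(\pi^*\Vert\rho).$$

This beats the $1/T$ rate once $T\gg\tau^{-2}\log(1/\tau)$. Theorem 9 describes the earlier phase, in which the divergence is still large, and reaches the crossover up to logarithmic factors. The condition $D\gg\log(1/\epsilon)$ in Theorem 8 is natural for language models, where $D\ge\log|\mathcal Y|$ grows with the response length. The constants in our construction are large, however, so sharpness is an asymptotic statement.

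**Scope.** The lower bounds apply to update (2). They do not apply to methods that change the update, for example by adding optimism or moving the reference policy. They also make no claim about finite-sample training or the best-of-eight sampling used in the INPO experiments.

## 4 Related Work

**Alignment under General Preferences.** The $O(1/(\tau^2T))$ last-iterate rate and step sizes of order $1/(\tau t)$ appear in Munos et al. (2023). The idealized self-play updates of Swamy et al. (2024), Rosset et al. (2024) and Wu et al. (2024) include the case $\tau=0$ of (2). Optimistic updates achieve an $O(1/T)$ gap (Rakhlin and Sridharan, 2013; Zhang et al., 2025). Nan et al. (2026) show that sampled INPO can require exponentially many queries in $1/\tau$, because it fails to explore. Our obstruction persists when every win rate is known exactly.

**Lower Bounds for Multiplicative Weights.** Sharp constants are known against an adversary (Cesa-Bianchi and Lugosi, 2006; Gravin et al., 2016). Syrgkanis et al. (2015) prove $\Omega(\sqrt T)$ regret against a best-responding opponent, and Klein and Young (2015) give iteration lower bounds for methods built on a best-response oracle. For self-play, Chen and Peng (2020) show that every constant step size incurs $\Omega(\sqrt T)$ regret, at some time near $T$, in one of three $2\times2$ games. The idea that discrete multiplicative weights steps increase an energy in zero-sum games is due to Bailey and Piliouras (2018). Our construction makes this increase nearly maximal. To our knowledge, earlier self-play lower bounds do not give the dependence on $D$ and $\tau$ or the leading constant, and do not cover arbitrary schedules together with arbitrary mixtures.

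**Oracle Complexity of Matrix Games.** General deterministic algorithms need $\widetilde\Theta(\epsilon^{-2/3})$ matrix-vector products (Kornowski and Shamir, 2024; Karmarkar et al., 2026). The $\epsilon^{-2}$ bound for $\tau=0$ therefore cannot follow from an oracle lower bound.

**Sources of the Upper Bound Technique.** For preferences given by a ranking, the optimal trade-off between win rate and KL divergence appears in Gui et al. (2024). Our upper bounds combine Lemma 2 with the composite mirror descent argument of Duchi et al. (2010) and the linear averaging weights of Lacoste-Julien et al. (2012).

## 5 Conclusion and Future Work

In large, weakly regularized games, the exact INPO update with admissible step sizes needs $(1+o(1))\,2D/(3\epsilon(\epsilon+2\tau D))$ iterations in the worst case. Knowing the game when choosing the schedule and the mixture does not change the leading constant. We have not determined the sharp behavior when $D=O(\log(1/\epsilon))$, at the crossover $T\approx\tau^{-2}$, or when the regularization strength varies over time.

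## A Proofs for Section 3

### A.1 Proof for Lemma 2

Order the responses so that $r_i=\nu_i/\pi_i$ is nondecreasing, and put $g(i)=\frac12\big(\sum_{j<i}\pi_j-\sum_{j>i}\pi_j\big)$. Antisymmetry gives

$$\nu^\top U\pi=\sum_{i>j}U(i,j)\pi_i\pi_j(r_i-r_j)\le\frac12\sum_{i>j}\pi_i\pi_j(r_i-r_j)=\sum_i\nu_ig(i).$$

By the Gibbs variational principle, $b\sum_i\nu_ig(i)-\mathrm{KL}(\nu\Vert\pi)\le\log\sum_i\pi_ie^{bg(i)}$. Partition $[0,1]$ into consecutive intervals of lengths $\pi_i$. The $i$th has midpoint $g(i)+\frac12$. Jensen's inequality on each interval gives $\sum_i\pi_ie^{bg(i)}\le e^{\psi(b)}$. ∎

### A.2 Proofs for Theorems 3 and 4

**A common inequality.** Under (5), $a_t=\omega_{t-1}/\omega_{t+1}>0$. Put $W_t=\omega_t\omega_{t+1}$ and $\Omega=\sum_{t=1}^T\omega_t$. Then

$$W_ta_t=W_{t-1},\qquad W_tb_t=\omega_t,\qquad W_T=W_0+\tau\Omega,\qquad W_T\mu_{T+1}=\Omega\bar\pi_T.$$

Write $d_t=\mathrm{KL}(\pi_t\Vert\rho)$. Take logarithms in (2), average under $\pi_{t+1}$, and apply Lemma 2 with $b=b_t/a_t$:

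$$c_t=b_t\pi_{t+1}^\top U\pi_t-a_t\mathrm{KL}(\pi_{t+1}\Vert\pi_t)-\tau b_td_{t+1}\le\frac{b_t^2}{24a_t}-\tau b_td_{t+1}.$$

By (3), $W_T\Phi_{T+1}=\sum_tW_tc_t$. Since $d_1=0$ and $\tau d_t\le\tau H_t\le1$, summation by parts gives $\tau\sum_t\omega_t(d_t-d_{t+1})\le\tau T/2$. Therefore

$$W_T\Phi_{T+1}+\tau\sum_{t=1}^T\omega_td_t\le F_T:=\frac1{24}\sum_{t=1}^T\frac{\omega_t}{\omega_{t-1}}+\frac{\tau T}2.$$

For any policy $\nu$, (3) gives $\mathrm{KL}(\nu\Vert\pi_{T+1})=\mathrm{KL}(\nu\Vert\rho)-\nu^\top U\mu_{T+1}+\Phi_{T+1}$. Multiply by $W_T$ and use the convexity bound $\Omega\,\mathrm{KL}(\bar\pi_T\Vert\rho)\le\sum_t\omega_td_t$. This yields

$$W_T\,\mathrm{KL}(\nu\Vert\pi_{T+1})+\Omega\big(J(\nu,\bar\pi_T)-\tfrac12\big)\le W_0\,\mathrm{KL}(\nu\Vert\rho)+F_T.\tag{9}$$

For $\tau>0$, the best response to any $\pi$ is $\nu\propto\rho e^{U\pi/\tau}$, so $\mathrm{KL}(\nu\Vert\rho)\le1/\tau$. This applies in particular to $\nu=\pi^*$.

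**Theorem 3.** Put $\bar D=\min\{D,1/\tau\}$ and $\bar T=T^\star(\epsilon,\tau,\bar D)=4\omega_0\bar D/\epsilon$. Since $T^\star$ increases with $D$, we have $\lambda:=T/\bar T\ge1+60\tau$. By (1) and (9), it suffices to show $W_0\bar D+F_T\le\epsilon\Omega/2$.

Let $A=\epsilon\omega_0/4$ and $A'=\epsilon\tau\bar T/8$. The choice of $\omega_0$ gives $A+A'=1/24$. It also gives $\omega_0\ge1/18$, so $\omega_t/\omega_{t-1}\le1+9\tau$. Together with $\Omega\ge\omega_0T+\tau T^2/4$, these facts imply

$$\frac{W_0\bar D}T\le\frac{(1+9\tau)A}\lambda,\qquad\frac{F_T}T\le(1+21\tau)(A+A'),\qquad\frac{\epsilon\Omega}{2T}\ge2A+\lambda A'.$$

For $\tau\le1/42$ we have $(1+9\tau)/\lambda\le1-21\tau$ and $\lambda\ge1+21\tau$. The required inequality follows. ∎

**Theorem 4.** Here $\omega_t=\tau(t+1)/2$, so

$$W_0=\frac{\tau^2}2,\qquad W_T=\frac{\tau^2(T+1)(T+2)}4,\qquad\Omega=\frac{\tau T(T+3)}4.$$

Also $\sum_t\omega_t/\omega_{t-1}\le T+1+\log T$. When $\mathrm{KL}(\nu\Vert\rho)\le1/\tau$, the right side of (9) is thus at most $(T+1)(1+\zeta)/24$. For the first claim take $\nu=\pi^*$ and use $J(\pi^*,\bar\pi_T)\ge\frac12$. For the second take $\nu$ to be the best response to $\bar\pi_T$. ∎

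### A.3 Proof for Lemma 5

Let $Y$ equal $Y_i=g(i)+\frac12$ with probability $p_i$, and let $V$ be uniform on $[0,1]$. We claim that for every real $v$,

$$\Pr\big(V-p(S)/2\ge v\big)\le e^\ell\Pr(Y\ge v).\tag{10}$$

If $v\le Y_1$, the right side is at least one. If $v>Y_n=1-p_n/2$, the left side is zero.

Otherwise $Y_i<v\le Y_{i+1}$ for some $i<n$. Then $q:=\Pr(Y\ge v)=\sum_{j>i}p_j$, and $1-v\le q+p_i/2$. Let $s$ be the first element of $S$ with $s\ge i$. Telescoping gives

$$p_i=p_s+\sum_{j=i}^{s-1}(p_j-p_{j+1})\le p(S)+(e^\ell-1)q.$$

Hence $1-v-p(S)/2\le e^\ell q$, which proves (10). Integrating (10) against $be^{bv}\,dv$ gives $e^{-bp(S)/2}\,\mathbb Ee^{bV}\le e^\ell\,\mathbb Ee^{bY}$, which is the lemma. ∎

### A.4 Proof for Lemma 6

The function $\psi$ is convex, with $\psi'(b)=b/12+O(b^3)$. Therefore $\psi^*(z):=\sup_{b>0}(zb-\psi(b))=(6+o(1))z^2$ as $z\downarrow0$. Choose $x_0$ so that $\psi^*(z)\le\sigma z^2/(1+\sigma x_0)$ on $(0,x_0]$. Define

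$$\bar X_t=\frac{\sigma x^2(t-1)}{1+\sigma x\tau(t-1)},\qquad z_t=x-\tau\bar X_t=\frac{x}{1+\sigma x\tau(t-1)}.$$

Then $z_{t+1}=z_t/(1+\sigma\tau z_t)$, so $\bar X_{t+1}-\bar X_t=\sigma z_tz_{t+1}\ge\psi^*(z_t)$.

We show $xH_t-I_t\le\bar X_t$ by induction. Both sides vanish at $t=1$. Since $a_t\ge0$,

$$xH_{t+1}-I_{t+1}\le a_t\bar X_t+xb_t-\psi(b_t)=\bar X_t+z_tb_t-\psi(b_t)\le\bar X_{t+1}.$$

Finally, $\bar X_t\le\bar X_{T+1}$ for $t\le T+1$. ∎

### A.5 Proof for Theorem 7

**Parameters.** Put $\gamma=1/M=T^{-2}$. We prove the theorem for every reference policy of the slightly more general form

$$\rho(y^*)=e^{-D},\qquad\rho(i)=e^{u(i)}/Z,\qquad u(i)=L2^{-i/M}+r_i,\quad r_i\in[0,\gamma].\tag{11}$$

Take $C_0=2^{23}$, so that $D\ge3L$ and $\xi\ge4\beta$. For small enough $c_0$ and large enough $T_0$,

$$432\beta^2T\le L/4,\qquad6\beta\le x_0(12),\qquad\beta\le\tfrac18,\qquad\tau\le1,\qquad2(1+L)\le T.$$

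Normalization gives $e^L\le Z\le e^{2L}$. Thus $\rho(i)\ge e^{-2L}$ for every site, and $D(\rho)=D$. The second case of (7) takes values in $[\beta,\frac12-\beta]$, so $U$ is a valid preference matrix. Blocks with negative index are empty.

For a site $i$, put $\theta_t(i)=u(i)+(U\mu_t)(i)$. By (3),

$$\log\pi_t(i)=\theta_t(i)-\Phi_t-\log Z.\tag{12}$$

**The invariant.** Call a response *heavy* at time $t$ if its probability under $\pi_t$ exceeds $e^{-K}=T^{-6}$, and *light* otherwise. There are at most $T^4$ responses, so the light ones have total probability at most $\gamma$.

Let the *front* $f_t$ be the largest index of a block that contained a heavy site at some time up to $t$. We prove the following by induction.

> $\mathcal P(t)$: The response $y^*$ is light at time $t$, and all heavy sites lie in $B_{f_t-1}\cup B_{f_t}$. Moreover, $f_1=0$, and $f_t\le f_{t-1}+1$ if $t>1$.

At time 1, every response outside $B_0$ has probability at most $e^{1-L/2}\le e^{-K}$. So $\mathcal P(1)$ holds.

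Now assume $\mathcal P(1),\dots,\mathcal P(t)$ for some $t\le T$. Then $f_t\le T-1$, so $B_{f_t+2}$ exists. We repeatedly use one consequence of (4): a set of responses that were all light at every time before $s$ has $\mu_s$-mass at most $\gamma H_s$.

**Step 1: The normalizer grows.** We show that

$$\Phi_s\ge I_s-4\beta H_s-1\qquad\text{for all }s\le t+1.\tag{13}$$

Fix $r\le t$, and write $f,a,b$ for $f_r,a_r,b_r$. Consider the set of consecutive sites

$$\mathcal W=B_{f-1}\cup B_f\cup\{(f+1)M\}.$$

Let $p$ be $\pi_r$ conditioned on $\mathcal W$, and define $g$ from $p$ as in Lemma 5. On $\mathcal W\times\mathcal W$, the entry $U(i,j)$ differs from $\frac12\mathrm{sign}(i-j)$ by at most $\beta$. Since $\pi_r(\mathcal W)\ge1-\gamma$, we get $(U\pi_r)(i)\ge g(i)-\beta-\gamma$ for $i\in\mathcal W$. Also $\pi_r(i)^a\rho(i)^{1-a}\ge\pi_r(i)e^{-2\tau Lb}$. Restricting the normalizing sum in (2) to $\mathcal W$ gives

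$$c_r\ge\log\sum_{i\in\mathcal W}p_ie^{bg(i)}-(\beta+2\tau L+\gamma)b-2\gamma.\tag{14}$$

Next we bound the ratios $p_i/p_{i+1}$. Let $e_k=(k+1)M-1$ be the last site of $B_k$. For $i,i+1\in\mathcal W$ with $i\in B_k$, definition (7) gives these upper bounds on $U(i,j)-U(i+1,j)$:

| Response $j$ | If $i\ne e_k$ | If $i=e_k$ |
|---|---|---|
| In a block of index at most $k-2$ | $\gamma$ | $\gamma$ |
| In $B_{k-1}$ | $0$ | $\beta$ |
| $j=i$ | $-1/2$ | $-1/2$ |
| Any other site of $B_k\cup B_{k+1}$, or $y^*$ | $0$ | $0$ |
| In a block of index at least $k+2$ | $0$ | $1/2$ |

Because $k\ge f-1$, the sites in the last row have $\mu_r$-mass at most $\gamma H_r$. Also $u(i)-u(i+1)\le2\gamma L$. Define, for every block $k$,

$$v_r(k)=\big(\beta\mu_r(B_{k-1})-\tfrac12\mu_r(e_k)\big)_+,\qquad z_k=\tfrac12b\,\pi_r(e_k).$$

Then (12) yields

$$\log(p_i/p_{i+1})\le2\gamma(L+H_r)+\mathbf 1\{i=e_k\}\,v_r(k).$$

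Let $S$ consist of the light site $(f+1)M$ and those $e_k\in\mathcal W$ with $z_k\le v_r(k)$. Apply Lemma 5 with

$$\ell=2\gamma(L+H_r)+\sum_{e_k\in\mathcal W\setminus S}v_r(k).$$

Since $p(S)\le\pi_r(S)+\gamma$, we have $\frac b2p(S)\le\gamma b+\sum_{e_k\in S}z_k$. So (14) becomes

$$c_r\ge\psi(b)-(\beta+2\tau L+2\gamma)b-2\gamma(1+L+H_r)-\sum_k\min\{v_r(k),z_k\}.\tag{15}$$

The last sum is the loss at block boundaries. We charge it to the potential $V_r=\sum_kv_r(k)$, which satisfies $0\le V_r\le\beta H_r$. The recursion for $\mu$ gives

$$\begin{aligned}v_{r+1}(k)&\le(av_r(k)-z_k)_++\beta b\,\pi_r(B_{k-1})\\&\le v_r(k)-\min\{v_r(k),z_k\}+\beta b\,\pi_r(B_{k-1}).\end{aligned}$$

Sum over $k$, and use $(1-a)V_r\le\tau b\beta H_r\le\beta b$. This gives

$$\sum_k\min\{v_r(k),z_k\}\le aV_r-V_{r+1}+2\beta b.$$

Combining this with (3) and (15),

$$\Phi_{r+1}-V_{r+1}\ge a(\Phi_r-V_r)+\psi(b)-(3\beta+2\tau L+2\gamma)b-2\gamma(1+L+H_r).$$

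Unroll from $\Phi_1=V_1=0$. Since $H_r$ is nondecreasing and $V_s\ge0$,

$$\Phi_s\ge I_s-(3\beta+2\tau L+2\gamma)H_s-\frac2T(1+L+H_s).$$

This implies (13).

**Step 2: The Condorcet winner stays light.** By (6), (8) and (13), for all $s\le t+1$,

$$\log\pi_s(y^*)\le1+X_s-D\le-K.\tag{16}$$

From now on write $f=f_t$.

**Step 3: Abandoned blocks stay light.** Let $i$ lie in a block of index at most $f-2$. It is light at time $t$, and every heavy site beats it with margin at least $\beta$. Hence $(U\pi_t)(i)\le-\beta+\gamma$.

Jensen's inequality and $\pi_t^\top U\pi_t=0$ give $c_t\ge-\tau b_t\mathrm{KL}(\pi_t\Vert\rho)$. The sites contribute at most $2L$ to this divergence, and $y^*$ contributes at most $\gamma H_t$. Thus $c_t\ge-(2\tau L+\gamma)b_t$. By (2),

$$\log\pi_{t+1}(i)\le-K+b_t(\tau K+2\tau L+2\gamma-\beta)\le-K.$$

**Step 4: There is substantial weight just behind the front.** For integers $k\ge-2$, define

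$$Q_s(k)=L2^{-k}+\sum_{j\le k}2^{j-k}\mu_s(B_j),\qquad\Gamma_s=L+\beta H_s.$$

Note that $Q_s(k)=\frac12Q_s(k-1)+\mu_s(B_k)$ for $k\ge-1$. We claim that

$$Q_{t+1}(f-2)+\beta\mu_{t+1}(B_{f-1}\cup B_f)\ge\Gamma_{t+1}/4.\tag{17}$$

Lemma 6 with $\sigma=12$ and $x=6\beta$ gives $I_s\ge6\beta H_s-L/4$. By (12) and (13), a site $i$ that is heavy at a time $s\le t$ therefore satisfies

$$\theta_s(i)\ge-K+(2\beta H_s-L/4-1)+L\ge L/2+1+2\beta H_s.$$

On the other hand, let $i\in B_k$. Then $U(i,j)\le\beta+2\cdot2^{k(j)-k}$ for sites with $k(j)\le k$, and $U(i,j)\le0$ for all other responses. Hence $\theta_s(i)\le1+\beta H_s+2Q_s(k)$.

For $0\le k\le f$, let $s_k$ be the first time at which $B_k$ contains a heavy site. This time exists because the front advances by at most one per iteration. At $s=s_k$ we have $\mu_s(B_k)\le\gamma H_s$. The two bounds on $\theta_s(i)$ now give

$$Q_s(k-1)=2Q_s(k)-2\mu_s(B_k)\ge L/2+(\beta-2\gamma)H_s\ge\Gamma_s/2.$$

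Choose $s=s_{f-1}$ if $f\ge1$, and $s=1$ if $f=0$. In both cases $Q_s(f-2)\ge\Gamma_s/2$. At all times from $s$ to $t$, the heavy responses lie in $B_{f-2}\cup B_{f-1}\cup B_f$.

Put $R=R_{s,t+1}$ and $h=H_{t+1}-RH_s$. By (4), the nonnegative measure $\mu_{t+1}-R\mu_s$ gives these three blocks mass at least $(1-\gamma)h$. So the left side of (17) is at least $R\Gamma_s/2+\beta(1-\gamma)h$. Also $1-R=\tau h$, which gives

$$\Gamma_{t+1}=R\Gamma_s+(\tau L+\beta)h\le R\Gamma_s+2\beta h.$$

This proves (17).

In Steps 5 and 6, the symbols $\mu,H,Q,\Gamma$ without subscripts refer to time $t+1$.

**Step 5: The front cannot skip a block.** Let $k\in\{f,f+1\}$ and $i\ge(k+1)M$. Compare $i$ with $kM$, the first site of $B_k$. We have $u(i)-u(kM)\le1-L2^{-k-1}$. The difference $U(i,j)-U(kM,j)$ is at most:

- $-\frac18\,2^{k(j)-(k-2)}$ if $k(j)\le k-2$, because $\frac12-2\beta\ge\frac14$;
- $-\beta$ if $j\in B_{k-1}$;
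- $1$ if $k(j)\ge k$;
- $0$ if $j=y^*$.

The blocks after $B_k$ have $\mu$-mass at most $\gamma H$. Since $\pi_{t+1}(kM)\le1$, equation (12) gives

$$\log\pi_{t+1}(i)\le\mu(B_k)-\beta\mu(B_{k-1})-\tfrac18Q(k-2)+\gamma H+1.\tag{18}$$

Take $k=f+1$. Then $\mu(B_k)\le\gamma H$ and $Q(f-1)=\frac12Q(f-2)+\mu(B_{f-1})$. By (17),

$$\log\pi_{t+1}(i)\le-\Gamma/64+2\gamma H+1\le-K.$$

So all sites in blocks of index at least $f+2$ are light at time $t+1$, and $f_{t+1}\le f+1$.

**Step 6: If the front advances, the rear block is light.** Suppose $B_{f+1}$ contains a heavy site at time $t+1$. Apply (18) with $k=f$ to that site, and then use (17):

$$2\mu(B_f)\ge\beta\mu(B_{f-1}\cup B_f)+\tfrac18Q(f-2)-K-1-\gamma H\ge\Gamma/64.\tag{19}$$

We must show that each $i\in B_{f-1}$ is light at time $t+1$. There is nothing to show if $f=0$. Otherwise put

$$\lambda_r=\log\pi_r(B_f)-\log\pi_r(i).$$

Then $\lambda_{s_f}\ge-K$. Fix $r$ with $s_f\le r\le t$, so that $f_r=f$, and let $q$ be $\pi_r$ conditioned on $B_f$. Since $q^\top Uq=0$,

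$$q^\top U\pi_r\ge\tfrac12\pi_r(B_{f-1})-\tfrac\gamma2,\qquad(U\pi_r)(i)\le\tfrac12\pi_r(B_{f-1})-\tfrac12\pi_r(B_f)+\tfrac\gamma2.$$

Use (2), the bound $q_j^{a_r}\ge q_j$, and Jensen's inequality to get

$$\begin{aligned}\log\pi_{r+1}(B_f)&\ge a_r\log\pi_r(B_f)-2\tau Lb_r+b_r\,q^\top U\pi_r-c_r,\\ \log\pi_{r+1}(i)&\le a_r\log\pi_r(i)+b_r(U\pi_r)(i)-c_r.\end{aligned}$$

Subtracting,

$$\lambda_{r+1}\ge a_r\lambda_r+\tfrac12b_r\pi_r(B_f)-(2\tau L+\gamma)b_r.$$

Unroll this from $s_f$. Using $\mu_{s_f}(B_f)\le\gamma H$ and (19),

$$\lambda_{t+1}\ge-K+\tfrac12\mu(B_f)-(2\tau L+2\gamma)H\ge-K+\frac\Gamma{256}-(2\tau L+2\gamma)H\ge K.$$

The last inequality holds because $\Gamma/256=2K+2(\tau L+1/T)H$. Therefore $\pi_{t+1}(i)\le e^{-K}$.

Steps 2, 3, 5 and 6 establish $\mathcal P(t+1)$. The induction is complete, and (16) with $t=T$ is the claimed bound.

**Uniform reference policy.** Let $N=e^D$ be an integer, and start with $r_i=0$. Round each $N\rho(i)$ up or down to an integer $N_i$, so that $\sum_iN_i=N-1$. Since $N\rho(i)\ge e^L\ge4/\gamma$, we have $|\log(N_i/(N\rho(i)))|\le\gamma/2$. The probabilities $N_i/N$ are therefore of the form (11).

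Replace site $i$ by $N_i$ copies that tie with one another and inherit its other preferences. Keep one copy of $y^*$, and use the uniform reference policy. By (3), the copies of a site always have equal probability, and their total follows the dynamics analyzed above. ∎

### A.6 Proofs for Theorems 8, 9 and 10

In these proofs $\kappa$ is fixed. The notation $o(1)$ denotes a quantity that tends to zero as $C_\kappa\to\infty$, uniformly over the allowed parameters.

**Theorem 8.** Put $\Delta=\min\{D,\epsilon/\tau\}$. Since

$$T^\star=\frac{2}{3\epsilon^2(1/D+2\tau/\epsilon)},$$

we have $2\Delta/(9\epsilon^2)\le T^\star\le2\Delta/(3\epsilon^2)$ and $\tau T\le1/(3\epsilon)$. It follows that

$$\log T=o(\Delta),\qquad\tau\log T=o(\epsilon),\qquad1/T=o(\epsilon),\qquad\tau^2T\log T=o(1).$$

Let $D'=\min\{D,\sqrt\epsilon/\tau\}\ge\Delta$. Then $T':=T^\star(\epsilon,\tau,D')\ge T^\star/(1+\sqrt\epsilon)$. Use the game of Theorem 7 with $D'$ in place of $D$ and with

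$$m=\tau D'+\epsilon/2+1/T.$$

Put $x=m+\xi=o(1)$, $D''=D'-7\log T$ and $\sigma=6(1+\kappa)$. By Lemma 6, condition (8) holds for every admissible schedule provided that

$$\sigma Tx(x-\tau D'')\le D''.$$

Here $x=(1+o(1))(\epsilon/2+\tau D')$ and $x-\tau D''=(1+o(1))\epsilon/2$. The left side is therefore

$$(1+o(1))\,\frac\sigma6\cdot\frac T{T'}\,D'\le(1-\kappa^2+o(1))D'.$$

The right side is $(1-o(1))D'$, so the condition holds.

Thus every mixture $\bar\pi$ of the iterates has $\bar\pi(y^*)\le T^{-6}$. Taking $\nu$ to be the point mass on $y^*$ in (1),

$$\mathrm{DualGap}(\bar\pi)\ge2\big(m(1-T^{-6})-\tau D'\big)>\epsilon.\qquad∎$$

**Theorem 9.** Put $\Lambda=1/(6\tau^2T)$. The hypotheses give $\log T=o(\Lambda)$ and $\tau\Lambda=o(1)$. Use the game of Theorem 7 with

$$D=\sqrt{\Lambda/\tau},\qquad m=\tau(D+\log T).$$

Then $D/\Lambda\to\infty$. The quantity $x=m+\xi$ is $o(1)$ and satisfies $x/\tau=D+O(\log T)$.

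Let $\sigma=6/(1-\kappa/2)$. Since $\sigma x\tau T\ge D/\Lambda\to\infty$, Lemma 6 gives, for every admissible schedule,

$$X_t\le\frac x\tau-\frac{x/\tau}{1+\sigma x\tau T}=D-\big(1-\tfrac\kappa2-o(1)\big)\Lambda.$$

So (8) holds, and $\log(1/\pi_t(y^*))\ge(1-\kappa/2-o(1))\Lambda$ for all $t\le T+1$.

It remains to show that the Nash policy concentrates on $y^*$. Let $p=\pi^*(y^*)$, and let $q$ be $\pi^*$ conditioned on the sites. The function $\tau\log(\pi^*/\rho)-U\pi^*$ is constant. Equating its value at $y^*$ with its average under $q$,

$$\tau(\log p+D)-m(1-p)=\tau\log(1-p)+\tau\mathrm{KL}(q\Vert\rho)+mp.$$

Hence $\log\frac p{1-p}\ge m/\tau-D=\log T$, so $p\ge1-1/T$. By the data processing inequality,

$$\mathrm{KL}(\pi^*\Vert\pi_t)\ge p\log\frac1{\pi_t(y^*)}-\log2\ge(1-\kappa)\Lambda.\qquad∎$$

**Theorem 10.** For $\tau=0$, Lemma 2 gives $c_t\le\psi(b_t)$, so $\Phi_t\le I_t$. By (3), $\max_y(U\mu_t)(y)\le D+I_t$. For $2\le t\le T+1$, the mixture $\mu_t/H_t$ therefore has gap at most $2(D+I_t)/H_t$. Every policy has gap at most one. This proves the upper bound.

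For the lower bound, Lemma 6 with $\sigma=12$ and $x=T^{-1/2}$ gives $T^{-1/2}H_t\le12+I_t\le D+I_t$. So $G\ge2T^{-1/2}$. Use the game of Theorem 7 with

$$m=\Big(1-\frac{7\log T}D\Big)\frac G2-\frac{C_0}T=(1-o(1))\frac G2.$$

By the definition of $G$, for every $t\le T+1$,

$$(m+\xi)H_t\le\Big(1-\frac{7\log T}D\Big)(D+I_t)\le D-7\log T+I_t.$$

This is (8). Comparing with $y^*$ in (1), every mixture of the iterates has gap at least $2m(1-T^{-6})\ge(1-\kappa)G$. The last part of Theorem 7 gives the uniform version. ∎
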